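\documentclass[10pt]{amsart}
\usepackage{amsmath,amssymb,hyperref}
\newcommand{\T}{\mathbb{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\vol}{vol}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title[The cost of the optimal response for SDEs in $\T^d$]{The cost of computing the optimal response for stochastic differential equations in $\T^d$ with bounded drift}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider stochastic differential equations on $\T^d$ with additive Brownian noise and a drift bounded by $K\ge1$. For a fixed smooth observable without flat points, for instance a non-constant analytic one, we seek the drift perturbation in the unit ball of $H^p$, $p>d/2$, with the largest linear response. For $d\ge2$ we prove that the best worst-case $H^p$ error achievable from $n$ exact evaluations of the response is of order $\min\{1,(Kn^{-1/d})^{p+1}\}$, with constants depending on $d$, $p$ and the observable. Fourier truncation attains this order, and no adaptive or randomised choice of the evaluations improves it.

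The lower bound rests on an example. For $d\ge2$ and every $N$, we construct a smooth drift of size $O(N)$ for which the response to every perturbation of frequency at most $N$ is exactly zero. In dimension one, by contrast, Fourier truncation converges at a rate independent of the drift, provided $p$ is large enough in terms of the observable.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

The stationary average of an observable of a non-degenerate diffusion on the torus depends differentiably on the drift. The derivative is called the \emph{linear response}, see \cite{HM,AJLR}. The \emph{optimal response problem} asks which admissible perturbation makes this derivative largest.

Del Sarto, Flandoli, Galatolo, Jain and Ni \cite{DFGJN} treated this problem for stochastic differential equations (SDEs) on $\T^d$ with bounded drift and additive noise. On the unit ball of $H^p$, $p>d/2$, they identify the optimiser as the normalised Riesz representative of the response functional, assuming that this functional is not zero. They approximate it by evaluating the response on all Fourier modes up to a cut-off $N$, which takes about $N^d$ evaluations. The method performs well in their examples, but no rule for choosing $N$ is proved.

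There are two reasons to hope for a cheap method. The $H^p$ norm penalises high frequencies, so for an observable as simple as $\sin2\pi x_1$ a fixed number of modes might suffice for every drift. Alternatively, one might save evaluations by changing the basis, or by choosing each trial perturbation in the light of the earlier responses.

In this paper we show that both hopes fail when $d\ge2$, and we determine the exact order of the cost. Fix a smooth observable without flat points. For drifts of size at most $K$, where $K\ge1$, the number of evaluations necessary and sufficient to reach a small error $\eps$ is of order
\[
K^d\,\eps^{-d/(p+1)} .
\]
Thus the Fourier method of \cite{DFGJN} is optimal up to constants. Smoothness of the perturbations improves the dependence on $\eps$, but leaves the factor $K^d$ unchanged. In dimension one, and for large $p$, the dependence on the drift disappears.

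Our approach uses the representation of the response by the vector field $w=f\nabla u$, where $f$ is the invariant density and $u$ solves the Poisson equation. The upper bound comes from the inequality $\|\nabla w\|_2\le CK\|w\|_2$. Its proof does not use the spectral gap, which can be exponentially small in $K$. For the lower bound we fold the level sets of $u$ inside cubes of side comparable to $1/K$, until $\nabla u$ points in many directions on most levels. Once $u$ is fixed, the equations are linear in the density and the stationary current. We use this freedom first to cancel all low Fourier coefficients of $w$, and then to hide a large number of independent parameters.

Optimal response was studied for Markov chains and kernel operators in \cite{ADF,AFG}, for expanding and hyperbolic maps in \cite{FG,GN,FP}, and for kernel perturbations of SDEs in \cite{DGJ}. Besides \cite{DFGJN}, the closest works are those of Froyland and Phalempin \cite{FP}, who prove convergence of a Fourier scheme for a given Anosov map, and of Galatolo and Ni \cite{GN}, who point out the cost $N^d$ and reduce it by restricting the perturbation space. We know of no earlier lower bound on the number of response evaluations, and of no earlier error bound with the sharp dependence on the drift.

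Several ideas are borrowed. That a system out of equilibrium can move against a small force is known as negative mobility \cite{ERH,JPS}, and our cubes can be viewed as inclusions of adjustable mobility. Deforming a solution by a diffeomorphism which fixes the boundary is Tartar's device from inverse problems, later used for cloaking \cite{GLU}. There it changes the diffusion matrix, whereas here the noise must stay fixed. The adversary and averaging arguments of Section \ref{sec:lower} are standard in the theory of widths and in information-based complexity \cite{Pinkus,TWW,KNU}. The one-dimensional proof follows the Sturm--Hurwitz argument on sign changes.

The results are stated in Section \ref{sec:main}, and the upper bounds are proved in Section \ref{sec:upper}. Section \ref{sec:local} carries out the construction in one cube, and Section \ref{sec:global} assembles the cubes. Section \ref{sec:lower} proves the lower bounds for algorithms. Appendix \ref{app} contains the estimates needed near the zeros of smooth functions.

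\subsection*{Notation}
We write $\T^d=\R^d/\mathbb Z^d$, and $\|\cdot\|_q$ for the $L^q$ norm. For $s\in\R$ we set
\[
\|\eta\|_{H^s}^2=\sum_{k\in\mathbb Z^d}\langle k\rangle^{2s}|\hat\eta(k)|^2,\qquad \langle k\rangle=(1+|k|^2)^{1/2}.
\]
Equivalent Fourier weights, such as those in \cite{DFGJN}, only change the constants. The space $\cT_N$ consists of the real vector fields with Fourier support in $\{|k|_\infty\le N\}$. Its dimension is $d(2N+1)^d$, and $\Pi_N$ is the orthogonal projection onto it. The partition of $\T^d$ into cubes of side $1/N$ is $\cD_N$, and $Q=(0,1)^d$. Unless stated otherwise, positive constants $c,C$ depend only on $d$, $p$ and the observable. We write $X\asymp Y$ for $cY\le X\le CY$.

\section{Main results}\label{sec:main}

For $b\in L^\infty(\T^d;\R^d)$, let $f_b$ be the invariant probability density of
\[
dX_t=b(X_t)\,dt+dW_t .
\]
Throughout the paper the observable $\phi$ is fixed and satisfies the following assumption.
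\begin{itemize}
\item[(A)] $\phi\in C^\infty(\T^d)$ has no flat point: at every point, some derivative of $\phi$ of positive order is non-zero.
\end{itemize}
This holds for Morse functions and for non-constant analytic functions, hence for the observables in all the examples of \cite{DFGJN}. By \cite[Theorem 1]{DFGJN}, the response
\[
R_b(\eta)=\lim_{\delta\to0}\frac1\delta\int_{\T^d}\phi\,(f_{b+\delta\eta}-f_b)\,dx
\]
is a continuous linear functional of $\eta\in L^\infty(\T^d;\R^d)$. Fix $p>d/2$, and let $v_b$ be its Riesz representative in $H^p$. The optimal perturbation on the unit ball and its Fourier approximation are
\[
\eta_b=\frac{v_b}{\|v_b\|_{H^p}},\qquad \eta_{b,N}=\frac{\Pi_Nv_b}{\|\Pi_Nv_b\|_{H^p}},
\]
with $\eta_{b,N}=0$ if $\Pi_Nv_b=0$. A unit vector $\eta$ achieves the fraction
\[
\frac{R_b(\eta)}{R_b(\eta_b)}=1-\frac12\|\eta-\eta_b\|_{H^p}^2
\]
of the optimal response. Our first result shows that $\eta_b$ is always defined, and that the size of the drift determines a sufficient cut-off.

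\begin{theorem}[Error of the Fourier method]\label{thm:upper}
Let $d\ge1$, $p>d/2$, and assume \textup{(A)}. Then $v_b\ne0$ for every bounded drift. Moreover, there is $C=C(d,\phi)$ such that
\[
\|\eta_{b,N}-\eta_b\|_{H^p}\le\Big(\frac{CK}{N}\Big)^{p+1}
\]
whenever $K,N\ge1$ and $\|b\|_\infty\le K$.
\end{theorem}

Below a cut-off proportional to $K$, the method may see nothing at all.

\begin{theorem}[Drifts with no response at low frequency]\label{thm:example}
Let $d\ge2$ and assume \textup{(A)}. There is $C=C(d,\phi)$ with the following property. For every $N\ge1$, and every $\chi$ in some neighbourhood of $0$ in $\cT_N$, there is a smooth drift $b$ such that
\[
\|b\|_\infty\le CN,\qquad C^{-1}\le f_b\le C,\qquad \sup_{\|\eta\|_\infty\le1}R_b(\eta)\ge C^{-1},
\]
and
\[
R_b(\eta)=\int_{\T^d}\chi\cdot\eta\,dx\qquad\text{for all }\eta\in\cT_N.
\]
In particular, for $\chi=0$ the response vanishes on all of $\cT_N$.
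\end{theorem}

The neighbourhood may depend on $N$. By varying $\chi$, one can make $\eta_{b,N}$ any prescribed unit vector of $\cT_N$. So rapid decay of the computed coefficients cannot, on its own, certify the truncation. The effect is not caused by slow mixing: the bounds on $f_b$ give a Poincar\'e inequality, and hence exponential decay in $L^2(f_b\,dx)$, uniformly in $N$.

We now allow general methods. An \emph{algorithm with $n$ evaluations} knows $\phi$, $p$ and $K$, but not $b$. It successively chooses fields $\eta_1,\dots,\eta_n\in L^\infty(\T^d;\R^d)$ and receives the exact values $R_b(\eta_i)$. Each choice may depend on the earlier answers. It then returns $\eta_{\rm out}$ with $\|\eta_{\rm out}\|_{H^p}\le1$. A randomised algorithm may also use a random seed whose law does not depend on $b$. All choices are measurable. Set
\[
e_n(K)=\inf\ \sup_{\|b\|_\infty\le K}\ \mathbb E\,\|\eta_{\rm out}-\eta_b\|_{H^p},
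\]
where the infimum is over randomised algorithms with $n$ evaluations.

\begin{theorem}[Optimal number of response evaluations]\label{thm:cost}
Let $d\ge2$, $p>d/2$, and assume \textup{(A)}. For all $K\ge1$ and $n\ge1$ the following statements hold, with constants depending only on $d,p,\phi$.
\begin{enumerate}
\item[(i)] We have
\[
e_n(K)\asymp\min\big\{1,(Kn^{-1/d})^{p+1}\big\}.
\]
The Fourier method attains this order, and the lower bound holds already for smooth drifts.
\item[(ii)] For every deterministic algorithm with $n$ evaluations, there is a smooth drift with $\|b\|_\infty\le K$ and
\[
R_b(\eta_{\rm out})\le C\,(n^{1/d}/K)^{p}\,R_b(\eta_b).
\]
\end{enumerate}
\end{theorem}

Part (ii) applies in particular to exact optimisation over any $n$-dimensional subspace of $H^p$ chosen in advance. The theorem concerns methods that access the drift only through $R_b$; it says nothing about methods that exploit a formula for $b$. If the noise is $\sigma\,dW_t$, a time change shows that the relevant size of the drift is $\|b\|_\infty/\sigma^2$.

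The assumption $d\ge2$ cannot be removed.

\begin{theorem}[Uniform convergence in dimension one]\label{thm:one}
Let $d=1$, assume \textup{(A)}, and let $m<\infty$ be the number of critical points of $\phi$. If $p>m+\frac12$, then
\[
\sup_{b\in L^\infty(\T)}\|\eta_{b,N}-\eta_b\|_{H^p}\le C(m,p)\,N^{m+\frac12-p},\qquad N\ge1 .
\]
\end{theorem}

\section{The response kernel and the Fourier truncation}\label{sec:upper}

\subsection{Preliminaries}

Fix a finite $q>\max\{d,2\}$. We use the following regularity facts, see \cite[Chapters 1 and 3]{BKRS} and \cite[Theorem 8.20]{GT}. The density $f_b$ is positive, belongs to $W^{1,q}$, and solves $\dv(\frac12\nabla f-bf)=0$. If $|b|\le1$, every positive solution on $(-1,2)^d$ satisfies
\[
\sup_Qf+\|\nabla f\|_{L^q(Q)}\le C(d,q)\inf_Qf .
\]
By rescaling, if $K\ge1$ is an integer and $\|b\|_\infty\le K$, then
\begin{equation}\label{eq:harnack}
\sup_Df_b+K^{-1}|D|^{-1/q}\|\nabla f_b\|_{L^q(D)}\le C\inf_Df_b,\qquad D\in\cD_K.
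\end{equation}

The operator $\frac12\Delta+b\cdot\nabla\colon W^{2,q}\to L^q$ is Fredholm of index zero. By the strong maximum principle \cite[Theorem 9.6]{GT}, its kernel consists of the constants. Its range is therefore the annihilator of $f_b$, and there is $u_b\in W^{2,q}$, unique up to a constant, with
\begin{equation}\label{eq:poisson}
\tfrac12\Delta u_b+b\cdot\nabla u_b=-(\phi-\bar\phi),\qquad\bar\phi=\int\phi f_b\,dx.
\end{equation}
The next formula is classical.

\begin{lemma}[Response kernel]\label{lem:kernel}
The field $w_b=f_b\nabla u_b$ belongs to $H^1$, and $R_b(\eta)=\int w_b\cdot\eta\,dx$ for every $\eta\in L^\infty$.
\end{lemma}

\begin{proof}
Both factors of $w_b$ lie in the algebra $W^{1,q}$. Testing the stationary equation for $f_{b+\delta\eta}$ with $u_b$ gives
\[
\int(\phi-\bar\phi)f_{b+\delta\eta}\,dx=\delta\int f_{b+\delta\eta}\,\eta\cdot\nabla u_b\,dx .
\]
Divide by $\delta$ and use $f_{b+\delta\eta}\to f_b$ in $L^2$, which is proved in \cite[Section 5]{DFGJN}.
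\end{proof}

Thus $\hat v_b(k)=\langle k\rangle^{-2p}\hat w_b(k)$. This Fourier multiplier is an isometry from $H^{-p}$ onto $H^p$ and commutes with $\Pi_N$. If $w_b\ne0$, it follows that
\begin{equation}\label{eq:angle}
R_b(\eta_b)=\|w_b\|_{H^{-p}},\qquad
\|\eta_{b,N}-\eta_b\|_{H^p}\le2\,\frac{\|w_b-\Pi_Nw_b\|_{H^{-p}}}{\|w_b\|_{H^{-p}}}.
\end{equation}

\subsection{A Bernstein inequality for the kernel}

\begin{proposition}\label{prop:bernstein}
There is $C=C(d,\phi)$ such that, if $K\ge1$ and $\|b\|_\infty\le K$, then $w_b\neq0$ and
\begin{equation}\label{eq:bernstein}
\|w_b\|_{H^1}\le CK\|w_b\|_2,\qquad \|w_b\|_{H^{-p}}\ge(CK)^{-p}\|w_b\|_2 .
\end{equation}
\end{proposition}

\begin{proof}
We may assume that $K$ is an integer. Drop the index $b$, and set $S=\nabla f/f$ and $g=(\phi-\bar\phi)f$. By \eqref{eq:poisson},
\begin{equation}\label{eq:divcurl}
\dv w=(S-2b)\cdot w-2g,\qquad \partial_iw_k-\partial_kw_i=S_iw_k-S_kw_i .
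\end{equation}

\emph{Step 1: multiplication by $S$.} Define $q'$ by $1/q+1/q'=1/2$. Since $H^1(Q)$ embeds compactly in $L^{q'}(Q)$, for every $\delta>0$ we have
\[
\|F\|_{L^{q'}(Q)}\le\delta\|\nabla F\|_{L^2(Q)}+C_\delta\|F\|_{L^2(Q)} .
\]
Rescale this to $D\in\cD_K$, and note that $\|S\|_{L^q(D)}\le CK|D|^{1/q}$ by \eqref{eq:harnack}. H\"older's inequality, summation of the squares over $D$, and a small choice of $\delta$ give
\begin{equation}\label{eq:hardy}
\big\||S||F|\big\|_2\le\tfrac12\|\nabla F\|_2+CK\|F\|_2
\end{equation}
for all scalar or vector $F\in H^1(\T^d)$.

\emph{Step 2: the source is controlled by the kernel.} On $D\in\cD_K$, estimates \eqref{eq:harnack} and \eqref{eq:reverse} give
\[
\|\nabla g\|_{L^2(D)}\le C|D|^{1/2}\big(\inf_Df\big)\sup_D\big(|\nabla\phi|+K|\phi-\bar\phi|\big)\le CK\|g\|_{L^2(D)} .
\]
Hence $\|\nabla g\|_2\le CK\|g\|_2$. Testing the first identity in \eqref{eq:divcurl} with $g$ and using \eqref{eq:hardy}, we find
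\[
2\|g\|_2^2=\int w\cdot(\nabla g+gS-2gb)\,dx\le CK\|w\|_2\|g\|_2 .
\]
Since $\phi$ is not constant, $g\ne0$. Therefore $w\ne0$ and $\|g\|_2\le CK\|w\|_2$.

\emph{Step 3: conclusion.} On the torus,
\[
\|\nabla w\|_2^2=\|\dv w\|_2^2+\sum_{i<k}\|\partial_iw_k-\partial_kw_i\|_2^2 .
\]
Also $(S\cdot w)^2+\sum_{i<k}(S_iw_k-S_kw_i)^2=|S|^2|w|^2$. Thus
\[
\|\nabla w\|_2\le\big\||S||w|\big\|_2+2K\|w\|_2+2\|g\|_2\le\tfrac12\|\nabla w\|_2+CK\|w\|_2,
\]
which proves the first estimate in \eqref{eq:bernstein}. The second follows from the first by Jensen's inequality for $t\mapsto t^{-p}$, applied to $\langle k\rangle^2$ with the probability weights $|\hat w(k)|^2/\|w\|_2^2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
By Proposition \ref{prop:bernstein}, $v_b\neq0$ and
\[
\|w_b-\Pi_Nw_b\|_{H^{-p}}\le N^{-p-1}\|w_b\|_{H^1}\le(CK/N)^{p+1}\|w_b\|_{H^{-p}} .
\]
Now apply \eqref{eq:angle}.
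\end{proof}

\subsection{Dimension one}

\begin{proof}[Proof of Theorem \ref{thm:one}]
Lift to $\R$ and put $B(x)=2\int_0^xb$. Then $(e^Bu_b')'=-2e^B(\phi-\bar\phi)$. Two applications of Rolle's theorem show that $w=w_b$ has at most $m$ zeros on the circle. Since $\int u_b'=0$, it changes sign, at points $x_1,\dots,x_{2l}$ with $2\le2l\le m$. For a suitable sign, the function
\[
F(x)=\pm\prod_{i=1}^{2l}\sin\pi(x-x_i)\in\cT_l
\]
satisfies $Fw\ge0$. Consequently
\begin{equation}\label{eq:sturm}
\int|F||w|\,dx=\int Fw\,dx\le C\|w\|_{H^{-p}} .
\end{equation}
Here and in the rest of the proof, $C=C(m,p)$.

Let $z=e^{2\pi\mathrm ix}$ and $P(z)=\prod_i(z-e^{2\pi\mathrm ix_i})$, so that $|P(z)|=4^l|F(x)|$. For $k\ge0$, write $z^{k+l}=PP_1+P_2$ with $\deg P_2<2l$. Perform this division one linear factor at a time. At each step the remainder is bounded by the $\ell^1$ norm of the coefficients, and passing to the quotient multiplies this norm by at most $k+l$. So the coefficients of $P_1$ and $P_2$ have $\ell^1$ norm at most $C\langle k\rangle^m$.

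The function $z^{-l}P_2$ has frequencies in $[-l,l]$. Together with \eqref{eq:sturm} this gives
\[
|\hat w(\pm k)|=\Big|\int w\,z^{-l}(PP_1+P_2)\,dx\Big|\le C\langle k\rangle^m\|w\|_{H^{-p}} .
\]
Sum $\langle k\rangle^{-2p}|\hat w(k)|^2$ over $|k|>N$ and apply \eqref{eq:angle}.
\end{proof}

\section{Local modifications of the drift}\label{sec:local}

From now on $d\ge2$. The constants in Proposition \ref{prop:cell} and Lemma \ref{lem:variation} below depend only on $d$.

\subsection{Preliminaries}

We call a smooth triple $(u,f,j)$ a \emph{solution with source $\psi$} if
\begin{equation}\label{eq:system}
\dv j=0,\qquad\tfrac12\dv(f\nabla u)+j\cdot\nabla u+\psi f=0 .
\end{equation}
No sign is imposed on $f$. For fixed $u$, the system is linear in $(f,j)$.

Suppose that $(u,f,j)$ is a solution on $\T^d$ with source $\phi$, and that $f>0$. Then the drift
\begin{equation}\label{eq:drift}
b=\frac{j+\frac12\nabla f}{f}\qquad\text{satisfies}\qquad f_b=\frac f{\int f},\quad w_b=\frac{f\nabla u}{\int f}.
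\end{equation}
Indeed, the first equation in \eqref{eq:system} is the stationary Fokker--Planck equation. The second gives $\int\phi f=0$ on integration, and \eqref{eq:poisson} on division by $f$.

\begin{definition}
A pair $(U,\psi)$ of smooth functions on $\overline Q$ is \emph{$\eps$-affine} if $\psi=\gamma s$, where $\gamma\in\R$, $s$ is smooth, and
\[
\|U-y_1\|_{C^6}+\|s-1\|_{C^6}+|\gamma|\le\eps .
\]
\end{definition}

The main result of this section modifies such a solution inside $Q$, so that the mean of $f\nabla u$, originally close to $e_1$, becomes any small vector.

\begin{proposition}[A cube with prescribed mean response]\label{prop:cell}
There are $\eps_0,\kappa,C>0$ with the following property. Let $(U,\psi)$ be $\eps_0$-affine, with $\frac12\Delta U+\psi=0$. Then there are solutions $(u,f_a,j_a)$, $a\in\R^d$, with source $\psi$, such that:
\begin{enumerate}
\item[(i)] $u$ does not depend on $a$, the pair $(f_a,j_a)$ is affine in $a$, and $(u,f_a,j_a)=(U,1,0)$ near $\partial Q$;
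\item[(ii)] $\int_Qf_a\nabla u\,dy=a$;
\item[(iii)] for $|a|\le\kappa$ we have $f_a\ge C^{-1}$, $|\nabla u|\ge C^{-1}$ and $\|u\|_{C^6}+\|f_a\|_{C^1}+\|j_a\|_\infty\le C$.
\end{enumerate}
\end{proposition}

\subsection{Folding the level sets}

We begin with the geometry, for $U=y_1$ and $\psi=0$. The new function $u$ will be the first component of a diffeomorphism $\Phi$. In the coordinates $z=(t,z')=\Phi(y)$, its level sets are the sections $\{t=\text{const}\}$.

\begin{lemma}\label{lem:fold}
There are $\kappa\in(0,\frac12)$, a smooth orientation-preserving diffeomorphism $\Phi$ of $\R^d$, and smooth functions $\rho_\mu$ depending affinely on $\mu\in\R^{1+d}$, with the following properties. The maps $\Phi-\mathrm{id}$ and $\rho_\mu-1$ are supported in a fixed compact subset of $Q$, and $\rho_\mu>0$ for $|\mu|\le2\kappa$. With $\xi_*=(\nabla\Phi_1)\circ\Phi^{-1}$,
\begin{align}
\int_{(0,1)^{d-1}}\big(\rho_\mu|\xi_*|^2\big)(t,z')\,dz'&=1\qquad(0<t<1),\label{eq:flux}\\
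\int_Q\rho_\mu\,(1,\xi_*)\,dz&=(1,0)+\mu .\label{eq:moment}
\end{align}
\end{lemma}

\begin{proof}
Let $\Xi=\{\pm\frac12e_i,\pm2e_i:1\le i\le d\}$ and $\Theta(\xi)=(1,\xi)/|\xi|^2$. The set $\Theta(\Xi)$ consists of the points $(4,\pm2e_i)$ and $(\frac14,\pm\frac12e_i)$. Its convex hull contains $(1,0)$ in its interior.

\emph{Step 1: the diffeomorphism.} For $\xi\in\Xi$, choose an antisymmetric matrix $X$ with $e^X\xi=|\xi|e_1$. This is possible because $d\ge2$. Put
\[
T_\xi(y)=h_1(|y|)\,e^{h_2(|y|)X}\,y/|y| .
\]
Here $h_1,h_2$ are smooth, $h_1'>0$, and $(h_1(\tau),h_2(\tau))$ equals $(|\xi|\tau,1)$ for $\tau\le1/|\xi|$ and $(\tau,0)$ for $\tau\ge3$. Then $T_\xi$ is a diffeomorphism, equal to the identity outside $B(0,3)$. On the preimage of $B(0,1)$, its first component has gradient $\xi$.

Let $1/r$ be a large integer. For $4\le i\le1/r-4$ and $\xi\in\Xi$, set $z_{i,\xi}=(ir,z'_{i,\xi})$. The points $z'_{i,\xi}\in(0,1)^{d-1}$ are chosen independently of $r$, and depend injectively on the pair $(i\bmod7,\xi)$. For small $r$, the closed balls of radius $3r$ about the $z_{i,\xi}$ are disjoint and lie in $Q$. On each of them define
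\[
\Phi(y)=z_{i,\xi}+rT_\xi\big((y-z_{i,\xi})/r\big),
\]
and let $\Phi$ be the identity elsewhere. Then $\xi_*=\xi$ on $B(z_{i,\xi},r)$, and $\Theta(\xi_*)$ is bounded independently of $r$.

\emph{Step 2: the densities.} Choose $0\le\chi_0\in C_c^\infty((-\frac34,\frac34))$ whose integer translates sum to one. Let $\zeta_{i,\xi}$ be a smooth probability density on $\R^{d-1}$ supported in $B(z'_{i,\xi},r/2)$. Let $\zeta_0\in C_c^\infty((0,1)^{d-1})$ satisfy $0\le\zeta_0<1$ and $\int\zeta_0=1-r$. Define
\[
\nu_\xi(t,z')=1+\sum_{i=4}^{1/r-4}\chi_0(t/r-i)\big[(1-r)\zeta_{i,\xi}(z')-\zeta_0(z')\big].
\]
This function is positive, equals one near $\partial Q$, and has integral one on every section of $Q$. It gives mass at least $(1-r)(1-7r)$ to $\bigcup_iB(z_{i,\xi},r)$. Hence
\[
\Theta_\xi:=\int_Q\nu_\xi\,\Theta(\xi_*)\,dz=\Theta(\xi)+O(r).
\]

Fix $r$ so small that $(1,0)$ is interior to the convex hull of the $\Theta_\xi$. There are then affine functions $\pi_\xi(\mu)$ with
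\[
\pi_\xi(0)>0,\qquad\sum_\xi\pi_\xi(\mu)=1,\qquad\sum_\xi\pi_\xi(\mu)\Theta_\xi=(1,0)+\mu .
\]
Take $\rho_\mu=|\xi_*|^{-2}\sum_\xi\pi_\xi(\mu)\nu_\xi$, and take $\kappa$ small.
\end{proof}

\subsection{Construction of the current}

We now produce exact solutions. Fix an interval $I=[t_0,t_1]\subset(0,1)$, a smooth probability density $\zeta$ supported in $I^{d-1}$, and a smooth diffeomorphism $\Phi$ of $\R^d$ equal to the identity outside $I^d$. Constants in this subsection may depend on these choices.

Let $(U,\gamma s)$ be $\eps$-affine, with $\eps$ small. The map $\Psi(y)=(U(y),y_2,\dots,y_d)$ is a diffeomorphism of $\overline Q$ onto a neighbourhood of $I^d$. Put
\[
Y=\Phi\circ\Psi,\qquad u=Y_1,\qquad\xi=(\nabla u)\circ Y^{-1},\qquad\sigma=s\circ Y^{-1}.
\]
Then $\xi=(\nabla\Phi_1)\circ\Phi^{-1}+O(\eps)$ and $\sigma=1+O(\eps)$ in $C^3(I^d)$. We write
\[
[\rho]=(\rho\circ Y)\det DY,\qquad \cE f=\tfrac12\dv(f\nabla u)+\gamma sf .
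\]

A smooth function $\bar f$ is \emph{admissible with data $(A,B)$} if $\cE\bar f$ is supported in $Y^{-1}(I^d)$, the functions $A,B\in C^\infty(\R)$ are supported in $I$, and
\begin{equation}\label{eq:data}
\int_QG(u)\,\cE\bar f\,dy=\int_I(-G'A+\gamma GB)\,dt\qquad\text{for all }G\in C^\infty(\R).
\end{equation}
For example, let $\rho$ be smooth and supported in $I^d$. Integration by parts and the substitution $z=Y(y)$ show that $[\rho]$ is admissible, with
\begin{equation}\label{eq:AB}
A=\frac12\int\rho|\xi|^2\,dz',\qquad B=\int\rho\sigma\,dz' .
\end{equation}

Given data $(A,B)$, define on $I$
\begin{gather*}
\alpha=\frac12\int\zeta|\xi|^2\,dz'\ge c,\qquad\beta=\int\zeta\sigma\,dz',\qquad\Gamma(t)=\gamma\int_{t_0}^t\frac\beta\alpha,\\
P(t)=e^{-\Gamma(t)}\int_{t_0}^te^{\Gamma}\Big(B-\frac{\beta A}\alpha\Big),\qquad\lambda=-\frac{A+\gamma P}\alpha .
\end{gather*}
Extend $\lambda$ by zero outside $I$, and put $\Lambda=P(t_1)$. Both $\lambda$ and $\Lambda$ are linear in $(A,B)$. Since $|\gamma|\le\eps$,
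\begin{equation}\label{eq:lambda}
\|\lambda\|_{C^3(I)}+\Big|\Lambda-\int_IB\,dt\Big|\le C\big(\|A\|_{C^3}+\eps\|B\|_{C^3}\big).
\end{equation}

\begin{lemma}[Correction]\label{lem:correct}
Let $\bar f$ be admissible with data for which $\Lambda=0$, and put $f=\bar f+[\lambda(t)\zeta(z')]$. There is a field $j$, supported in $Y^{-1}(I^d)$ and linear in $f$, such that $(u,f,j)$ is a solution with source $\gamma s$. Moreover $\|j\|_\infty\le C\|f\|_{C^3}$.
\end{lemma}

\begin{proof}
The function $P$ solves $P'+\Gamma'P=B-\beta A/\alpha$ and vanishes at both ends of $I$. The right-hand side vanishes to infinite order there. So do $P$ and $\lambda$, and hence $f$ is smooth.

By \eqref{eq:AB}, $f$ is admissible with data $(A+\alpha\lambda,B+\beta\lambda)=(-\gamma P,P')$. For these data the right-hand side of \eqref{eq:data} is $\gamma\int_I(GP)'=0$. Therefore the function $F$ defined by $[F]=-\cE f$ is smooth, is supported in $I^d$, and satisfies
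\[
\int F(t,z')\,dz'=0\qquad\text{for every }t .
\]

Fix a smooth probability density $\zeta_1$ supported in $I$. Put $F_1=F$ and, for $2\le i\le d$,
\[
F_i=\zeta_1(z_i)\int_\R F_{i-1}\,dz_i,\qquad H_i=\int_{-\infty}^{z_i}(F_{i-1}-F_i)\,dz_i .
\]
These functions are supported in $I^d$. Since $F_d=0$, we have $\sum_{i\ge2}\partial_iH_i=F$. So the field $J=(F,-\partial_1H_2,\dots,-\partial_1H_d)$ is divergence free. By the Piola identity, so is
\[
j=(\det DY)\,(DY)^{-1}\,J\circ Y .
\]
Finally $j\cdot\nabla u=[F]=-\cE f$ and $\|j\|_\infty\le C\|F\|_{C^1}\le C\|f\|_{C^3}$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:cell}]
Take $\Phi$, $\rho_\mu$ and $\kappa$ from Lemma \ref{lem:fold}, and choose $I$ so that $I^d$ contains the compact set of that lemma. Let $(U,\psi)$ be $\eps$-affine. Put
\[
\rho^0=\det D(\Psi^{-1}),\qquad\xi^0=(\nabla U)\circ\Psi^{-1},\qquad\sigma^0=s\circ\Psi^{-1},
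\]
and let $\bar f=[\rho^0+\rho_\mu-1]$.

Outside $Y^{-1}(I^d)=\Psi^{-1}(I^d)$ we have $(u,\bar f)=(U,1)$, so $\cE\bar f=0$ there. Subtract $\int_QG(U)(\frac12\Delta U+\psi)\,dy=0$ from the left-hand side of \eqref{eq:data} and integrate by parts. The boundary terms cancel. Substituting $z=Y(y)$ and $z=\Psi(y)$ in the two integrals shows that $\bar f$ is admissible, with
\begin{align*}
A&=\frac12\int\big((\rho^0+\rho_\mu-1)|\xi|^2-\rho^0|\xi^0|^2\big)\,dz',\\
B&=\int\big((\rho^0+\rho_\mu-1)\sigma-\rho^0\sigma^0\big)\,dz' .
\end{align*}
Both integrands are supported in $I^d$.

In $C^3(I^d)$, the functions $\rho^0,\sigma,\sigma^0,|\xi^0|^2$ equal $1+O(\eps)$, and $\xi=\xi_*+O(\eps)$. Let $|\mu|\le1$. By \eqref{eq:flux}, $\|A\|_{C^3}=O(\eps)$. Also $\|B\|_{C^3}=O(1)$ and $\int B=\int_Q(\rho_\mu-1)+O(\eps)$. Then \eqref{eq:lambda} gives $\|\lambda\|_{C^3(I)}=O(\eps)$. With $f=\bar f+[\lambda\zeta]$, estimates \eqref{eq:moment} and \eqref{eq:lambda} give
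\[
\mathcal F(\mu):=\Big(\Lambda,\int_Qf\nabla u\,dy\Big)=\mu+O(\eps),\qquad|\mu|\le1 .
\]

The map $\mathcal F$ is affine, so it is invertible for small $\eps$. Take $\mu=\mathcal F^{-1}(0,a)$ and apply Lemma \ref{lem:correct}. This proves (i) and (ii). If $|a|\le\kappa$ and $\eps$ is small, then $|\mu|\le2\kappa$. Hence $f=[\rho_\mu+O(\eps)]\ge c$ and $\|f\|_{C^3}\le C$. The bounds on $u=\Phi_1\circ\Psi$ are immediate, and (iii) follows.
\end{proof}

We also need local variations of the density which leave $u$ unchanged.

\begin{lemma}[Local variations]\label{lem:variation}
There are $\eps_1,C>0$ and a two-dimensional space $E\subset C_c^\infty(Q)$ with the following property. If $(u,\psi)$ is $\eps_1$-affine, there are a solution $(u,g,j)$ with source $\psi$, with $g$ and $j$ compactly supported in $Q$, and $\vartheta\in E$ with $\|\vartheta\|_2=1$, such that
\[
\|g\|_{C^1}+\|j\|_\infty\le C,\qquad\int_Qg\,\vartheta\,\partial_1u\,dy\ge\tfrac12 .
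\]
\end{lemma}

\begin{proof}
Take $\Phi=\mathrm{id}$ and $U=u$. Let $E$ be any two-dimensional space of smooth functions supported in $I^d$ with $\int\vartheta(t,z')\,dz'=0$ for all $t$. For $\bar f=[\vartheta]$, the number $\Lambda$ is linear in $\vartheta$, so it vanishes for some $\vartheta\in E$ with $\|\vartheta\|_2=1$. By \eqref{eq:AB}, $A$ and $B$ are $O(\eps_1)$ in $C^3$. Lemma \ref{lem:correct} and \eqref{eq:lambda} yield a solution $(u,g,j)$ with $\|g\|_{C^3}\le C$ and $\|g-\vartheta\|_\infty=O(\eps_1)$. The integral in the statement is then $1+O(\eps_1)$.
\end{proof}

\section{Drifts with no response at low frequency}\label{sec:global}

Adding a constant to $\phi$ does not change the response, so we assume $\int\phi\,dx=0$. Let $U$ solve $\frac12\Delta U=-\phi$ on $\T^d$. Then $(U,1,0)$ is a solution with source $\phi$, corresponding to $b=0$.

A \emph{cell} is a cube $\Omega=x_0+hOQ$, with $O\in SO(d)$, together with a number $\omega>0$, its \emph{slope}. For $x=x_0+hOy$ put
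\begin{equation}\label{eq:scale}
\begin{gathered}
\tilde u(y)=\frac{u(x)-u(x_0)}{h\omega},\qquad\tilde\phi(y)=\frac{h\phi(x)}\omega,\\
\tilde f(y)=f(x),\qquad\tilde j(y)=hO^{\mathsf T}j(x).
\end{gathered}
\end{equation}
Then $(u,f,j)$ is a solution with source $\phi$ in $\Omega$ if and only if $(\tilde u,\tilde f,\tilde j)$ is a solution with source $\tilde\phi$ in $Q$. We call the cell \emph{$\eps$-affine for $u$} if $(\tilde u,\tilde\phi)$ is $\eps$-affine. The next two lemmas are proved in Appendix \ref{app}.

\begin{lemma}[Packing]\label{lem:pack}
For every $\eps\in(0,1)$ there is $L\ge1/\eps$ with the following property. For every $N\ge1$, each $D\in\cD_N$ contains disjoint cells of side $h=1/(LN)$, all $\eps$-affine for $U$, of total volume at least $(1-\eps)|D|$.
\end{lemma}

\begin{lemma}[Sampling]\label{lem:sample}
There is $C=C(d,\phi)$ such that, for all $N\ge1$ and $\eta\in\cT_N$, the matrix field $Z=\nabla U\otimes\eta$ satisfies
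\[
\sum_{D\in\cD_N}|D|\sup_D\big(|Z|+N^{-1}|\nabla Z|\big)\le C\,\cI(\eta),\qquad\cI(\eta):=\int|\nabla U||\eta|\,dx .
\]
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:example}]
\emph{Step 1: a family of solutions.} Let $\eps\le\min\{\eps_0,\frac14\}$, and take the cells of Lemma \ref{lem:pack}. In each cell $\Omega$, replace $(U,1,0)$ by the rescaled solution of Proposition \ref{prop:cell} with parameter $O^{\mathsf T}a_\Omega$. This gives smooth solutions $(u,f_a,j_a)$ on $\T^d$, affine in $a=(a_\Omega)$. Put $w_a=f_a\nabla u$. Then $w_a=\nabla U$ outside the cells, and for $|a_\Omega|\le\kappa$,
\begin{equation}\label{eq:mean}
\int_\Omega w_a\,dx=|\Omega|\,\omega_\Omega\,a_\Omega,\qquad|w_a|\le C\omega_\Omega\ \text{ on }\Omega .
\end{equation}

\emph{Step 2: testing against $\cT_N$.} In this step constants do not depend on $\eps$ or $N$. Let $\eta\in\cT_N$, let $\eta_\Omega$ be its mean on $\Omega$, and let $\mathcal B$ be the complement of the cells. By Lemmas \ref{lem:pack} and \ref{lem:sample},
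\begin{equation}\label{eq:bad}
\int_{\mathcal B}|\nabla U||\eta|\,dx\le C\eps\,\cI(\eta).
\end{equation}
On a cell, $|\nabla U|=(1+O(\eps))\omega_\Omega$ and $h|\nabla^2U|\le C\eps|\nabla U|$. Moreover $|\nabla U||\nabla\eta|\le|\nabla Z|+|\nabla^2U||\eta|$. The $L^1$ Poincar\'e inequality, Lemma \ref{lem:sample} and $hN\le\eps$ give
\begin{equation}\label{eq:osc}
\sum_\Omega\omega_\Omega\int_\Omega|\eta-\eta_\Omega|\,dx\le Ch\|\nabla Z\|_1+C\eps\,\cI(\eta)\le C\eps\,\cI(\eta).
\end{equation}
In particular $\sum_\Omega|\Omega|\,\omega_\Omega|\eta_\Omega|\ge(1-C\eps)\cI(\eta)$.

Choose $a_\Omega$ with $|a_\Omega|=\kappa/2$ and $a_\Omega\cdot\eta_\Omega=\frac\kappa2|\eta_\Omega|$. By \eqref{eq:mean}--\eqref{eq:osc},
\begin{equation}\label{eq:positive}
\int w_a\cdot\eta\,dx\ge\frac\kappa2\sum_\Omega|\Omega|\,\omega_\Omega|\eta_\Omega|-C\eps\,\cI(\eta)\ge\frac\kappa4\,\cI(\eta),
\end{equation}
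provided $\eps$ is small in terms of $d$ and $\phi$. We fix such an $\eps$.

\emph{Step 3: exact cancellation.} Now $h\asymp1/N$. Whenever all $|a_\Omega|\le\kappa$, Proposition \ref{prop:cell} gives
\begin{equation}\label{eq:bounds}
\begin{gathered}
f_a\asymp1,\qquad|\nabla f_a|+|j_a|\le CN,\\
|\nabla u|\asymp|\nabla U|,\qquad|\nabla^ku|\le CN^{k-1}\quad(1\le k\le6).
\end{gathered}
\end{equation}
Consider the compact convex set
\[
\mathcal K=\Big\{\Pi_Nw_a-\Big(\int f_a\,dx\Big)\chi\ :\ |a_\Omega|\le\kappa/2\text{ for all }\Omega\Big\}\subset\cT_N .
\]
Since $\cI$ is a norm on $\cT_N$, estimate \eqref{eq:positive} has the following consequence for all sufficiently small $\chi$: every non-zero $\eta\in\cT_N$ has positive $L^2$ product with some element of $\mathcal K$. No hyperplane can then strictly separate $0$ from $\mathcal K$, so $0\in\mathcal K$.

Take the corresponding $a$, and define $b$ by \eqref{eq:drift}. Then $\Pi_Nw_b=\chi$. By \eqref{eq:bounds} we have $\|b\|_\infty\le CN$, $f_b\asymp1$ and $\|w_b\|_1\ge c$, with constants independent of $p$. Lemma \ref{lem:kernel} completes the proof.
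\end{proof}

\begin{remark}
Let $\phi$ be a trigonometric polynomial of degree at most $N$. A smooth drift whose response vanishes on $\cT_N$ is neither a gradient nor divergence free. For a gradient, $R_b(\nabla\phi)=2\int(\phi-\bar\phi)^2f_b>0$. For a divergence-free drift, $R_b(\nabla U)=\int|\nabla u_b|^2>0$. The construction therefore needs both a non-zero current and a non-constant density.
\end{remark}

\section{Lower bounds for general algorithms}\label{sec:lower}

\subsection{An affine family of kernels}

Let $C_1$ be the constant in Theorem \ref{thm:example}, and put $N=\lfloor K/(4C_1)\rfloor$. If $N\ge1$, let $(u,f,j)$ be the solution constructed in Section \ref{sec:global} for $\chi=0$. If $N=0$, let it be $(U,1,0)$. In both cases its drift is bounded by $K/4$, and \eqref{eq:bounds} holds with $K$ in place of $N$. The field $w_*=f\nabla u$ satisfies
\begin{equation}\label{eq:base}
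\|w_*\|_{H^{-p}}\asymp K^{-p}.
\end{equation}
Indeed, $\|w_*\|_2\asymp1$, so the lower bound follows from \eqref{eq:bernstein}. The upper bound follows from $\Pi_Nw_*=0$ if $N\ge1$, and from $K<4C_1$ otherwise.

Because $w_*$ is so small in $H^{-p}$, variations of the density on short scales can move the optimiser by a large amount.

\begin{proposition}\label{prop:family}
Let $n\ge1$ and $\theta=\min\{1,Kn^{-1/d}\}$. There are an integer $M$ with $8(n+d)\le M\le Cn$ and solutions $(u,g_i,j_i)$, $1\le i\le M$, with source $\phi$, such that the following hold.
\begin{enumerate}
\item[(i)] For $a\in[-1,1]^M$, the solution $(u,f+\sum a_ig_i,j+\sum a_ij_i)$ has positive density, and its drift $b(a)$ satisfies $\|b(a)\|_\infty\le K$.
\item[(ii)] For $a\in\R^M$, the field $Wa=\sum a_ig_i\nabla u$ satisfies
\[
\|Wa\|_2\le C\theta\frac{|a|}{\sqrt M},\qquad\|Wa\|_{H^{-p}}\ge c\,\theta\,n^{-p/d}\frac{|a|}{\sqrt M},
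\]
where $|a|$ is the Euclidean norm.
\end{enumerate}
\end{proposition}

\begin{proof}
By Lemma \ref{lem:finite}, we can fix a closed cube $D_*$ on which neither $\nabla U$ nor $\phi$ vanishes. Divide it into $M$ equal cubes $D_i$ of side $r\asymp n^{-1/d}$, with $8(n+d)\le M\le Cn$. Let $c_2$ be a small constant and $C_2>4C_1$ a large one. Refining the partition by a bounded factor, we may assume that $Kr\le c_2$ or $Kr\ge C_2$.

We construct $(g_i,j_i)$ and smooth test fields $\vartheta_i$, all supported in $D_i$, with
\begin{equation}\label{eq:bumps}
\begin{gathered}
|g_i|\le C\theta,\qquad|\nabla g_i|+|j_i|\le CK,\\
|\nabla^k\vartheta_i|\le C_kr^{-k}\quad(k\ge0),\qquad\int g_i\nabla u\cdot\vartheta_i\,dx\ge c\,\theta r^d .
\end{gathered}
\end{equation}

\emph{Case $Kr\le c_2$.} Let $x_i$ be the centre of $D_i$. Take a cell of side $r/(2\sqrt d)$ centred at $x_i$, with slope $\omega=|\nabla u(x_i)|\asymp1$ and with $Oe_1=\nabla u(x_i)/\omega$. By \eqref{eq:bounds}, it is $CKr$-affine for $u$, with $s=\phi/\phi(x_i)$. If $c_2$ is small, Lemma \ref{lem:variation} applies. Scale its solution back by \eqref{eq:scale}, and multiply the resulting density and current by $Kr\asymp\theta$. With $\vartheta_i(x)=\vartheta(y)Oe_1$ we obtain \eqref{eq:bumps}.

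\emph{Case $Kr\ge C_2$.} Here $N\ge1$ and $\theta\asymp1$. Let $(g_i,j_i)$ be the change in $(f,j)$ produced by adding $\frac\kappa2e_1$ to $a_\Omega$ for every cell $\Omega\subset D_i$ of Section \ref{sec:global}. The first line of \eqref{eq:bumps} follows from \eqref{eq:bounds}.

Let $\vartheta_i$ be $e_1$ times a fixed non-negative cut-off, rescaled to $D_i$ and equal to one on the concentric cube of side $r/2$. If $C_2$ is large, the cells contained in that cube cover at least half of it. Their slopes are at least $c$. The oscillation of $\vartheta_i$ on any cell is at most $C/(Kr)$. By \eqref{eq:mean}, the integral in \eqref{eq:bumps} is at least $cr^d-Cr^d/(Kr)$, which suffices for large $C_2$.

\emph{Conclusion.} Multiply all $(g_i,j_i)$ by a small constant $c_3$. For $a\in[-1,1]^M$ we then have $|\sum a_ig_i|\le f/2$, and \eqref{eq:drift} gives $|b(a)|\le K/2+Cc_3K\le K$. This proves (i).

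The first bound in (ii) holds because the supports do not overlap. For the same reason,
\[
\Big\|\sum a_i\vartheta_i\Big\|_{H^k}\le C_kr^{d/2-k}|a|
\]
for integers $k\ge0$, and by interpolation for $k=p$. Finally $\int Wa\cdot\sum a_i\vartheta_i\,dx\ge c\,\theta r^d|a|^2$. Duality gives the second bound in (ii).
\end{proof}

Let $V_0\subset\R^M$ be the subspace defined by the two conditions
\[
\sum_ia_i\int g_i\,dx=0,\qquad\langle Wa,w_*\rangle_{H^{-p}}=0 .
\]
By \eqref{eq:drift},
\begin{equation}\label{eq:affine}
w_{b(a)}=\frac{w_*+Wa}{\int f},\qquad a\in V_0\cap[-1,1]^M .
\end{equation}
On this set every response evaluation is an affine function of $a$.

\subsection{Deterministic algorithms}

\begin{proof}[Proof of Theorem \ref{thm:cost}\textup{(ii)}]
The claim is trivial for $n>K^d$, so assume $n\le K^d$. Then $\theta=1$. Run the algorithm on $b(0)$, obtaining $\eta_1,\dots,\eta_n$ and $\eta_{\rm out}$. Let $V$ consist of those $a\in V_0$ for which $Wa$ is orthogonal in $L^2$ to these $n+1$ fields. Its codimension in $\R^M$ is at most $n+3$.

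Let $a$ be an extreme point of $V\cap[-1,1]^M$. At most $n+3$ of its coordinates lie in $(-1,1)$, since otherwise a non-zero vector of $V$ would be supported on them. Hence $|a|^2\ge M/2$.

By \eqref{eq:affine}, the algorithm receives the same answers for $b(a)$ as for $b(0)$, and so returns the same field. By \eqref{eq:angle}, \eqref{eq:base} and Proposition \ref{prop:family},
\[
\frac{R_{b(a)}(\eta_{\rm out})}{R_{b(a)}(\eta_{b(a)})}=\frac{\int w_*\cdot\eta_{\rm out}\,dx}{\|w_*+Wa\|_{H^{-p}}}\le\frac{\|w_*\|_{H^{-p}}}{\|Wa\|_{H^{-p}}}\le CK^{-p}n^{p/d}.\qedhere
\]
\end{proof}

\subsection{Randomised algorithms}

We use Vaaler's theorem \cite{Vaaler}: every $k$-dimensional linear subspace $V\subset\R^M$ satisfies $\vol_k(V\cap[-1,1]^M)\ge2^k$.

\begin{proof}[Proof of Theorem \ref{thm:cost}\textup{(i)}]
For the upper bound, apply Theorem \ref{thm:upper} with the largest cut-off whose space has dimension at most $n$. The error never exceeds $2$, which also covers $n<3^dd$.

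Since $e_n(K)$ is non-increasing in $n$, it suffices to prove the lower bound for $n\ge K^d$. Then $\theta=Kn^{-1/d}$ and $\theta n^{-p/d}=\theta^{p+1}K^{-p}$.

\emph{Step 1: separation of the optimisers.} Let $N'\ge0$ be the largest integer with $\dim\cT_{N'}\le M/4$, so that $N'+1\ge cn^{1/d}$. Put
\[
V=\{a\in V_0:\Pi_{N'}Wa=0\},\qquad\mathcal P=V\cap[-1,1]^M,\qquad k=\dim V\ge M/2 .
\]
For $a\in\mathcal P$, Proposition \ref{prop:family} and \eqref{eq:base} give
\[
\|Wa\|_{H^{-p}}\le(N'+1)^{-p}\|Wa\|_2\le C\theta^{p+1}K^{-p}\le C\|w_*\|_{H^{-p}} .
\]
Work in $H^{-p}$, and let $e$ be the unit vector in the direction of $w_*+Wa$. Since $Wa$ is orthogonal to $w_*$, we have
\[
w_*+Wa=\frac{\|w_*\|^2}{\langle e,w_*\rangle}\,e,\qquad\langle e,w_*\rangle\ge c\|w_*\| .
\]
So $Wa$ is a Lipschitz function of $e$, with constant $C\|w_*\|$. The optimiser $\eta_{b(a)}$ is the image of $e$ under the Riesz isometry. Therefore, for $a,a'\in\mathcal P$,
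\begin{equation}\label{eq:separate}
\|\eta_{b(a)}-\eta_{b(a')}\|_{H^p}\ge c\,\frac{\|W(a-a')\|_{H^{-p}}}{\|w_*\|_{H^{-p}}}\ge c_4\,\theta^{p+1}\frac{|a-a'|}{\sqrt M}.
\end{equation}

\emph{Step 2: a volume estimate.} Fix the seed and $\tau\in(0,1)$. Let $\mathcal G$ be the set of $a\in\mathcal P$ for which the error on $b(a)$ is at most $\frac12c_4\tau\theta^{p+1}$.

By \eqref{eq:affine}, once the earlier answers are known, the next one is an affine function of $a$. By Gram--Schmidt, the answers are therefore determined by numbers $y_i=a\cdot\ell_i$, $1\le i\le n$. Here $\ell_1,\dots,\ell_n\in V$ are orthonormal, and $\ell_i$ depends measurably on $y_1,\dots,y_{i-1}$. When an evaluation is redundant, we choose any new orthogonal direction.

The points of $V$ giving the same $y=(y_1,\dots,y_n)$ form an affine subspace $V_y$ of dimension $k-n$. Applying Fubini's theorem successively in the directions $\ell_1,\dots,\ell_n$ gives
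\[
\vol_k(\mathcal G)=\int_{\R^n}\vol_{k-n}(\mathcal G\cap V_y)\,dy .
\]
Only $|y|\le\sqrt M$ contributes. The output is constant on $\mathcal P\cap V_y$, so by \eqref{eq:separate} the set $\mathcal G\cap V_y$ has diameter at most $\tau\sqrt M$.

In any dimension, a ball of radius $\sqrt M$ has volume at most $e^{\pi M}$, because $\int e^{-\pi|x|^2}dx=1$. Since $k-n\ge M/4$, we obtain
\[
\vol_k(\mathcal G)\le e^{2\pi M}\tau^{M/4}\le\tfrac12
\]
for a small absolute constant $\tau$. By Vaaler's theorem, $\vol_k(\mathcal P)\ge1$.

\emph{Step 3: averaging.} Let $a$ be uniform in $\mathcal P$. For each seed, the mean error is at least $\frac14c_4\tau\theta^{p+1}$. Averaging over the seed and exchanging the two averages, we find one $a\in\mathcal P$ for which the expected error on the smooth drift $b(a)$ is at least $c\,\theta^{p+1}$.
\end{proof}

\appendix

\section{Estimates near zeros of finite order}\label{app}

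By (A), none of $\nabla\phi$, $\phi$ and $\nabla U$ has a zero of infinite order. For $\nabla U$ this follows from $\Delta U=-2\phi$.

\begin{lemma}\label{lem:finite}
Let $G$ be a smooth scalar or vector function on $\T^d$ with no zero of infinite order. The following hold uniformly over axis-parallel cubes $D$ of side $r\le1$, with constants depending on $G$, and with $G_D=\sup_D|G|$.
\begin{enumerate}
\item[(i)] $G_D\ge cr^{m_0}$ for some integer $m_0$.
\item[(ii)] $\sup_D|\nabla^kG|\le C_kr^{-k}G_D$ for every $k$.
\item[(iii)] For every $\eps>0$ there is $\tau>0$ such that $|\{x\in D:|G(x)|<\tau G_D\}|\le\eps|D|$.
\end{enumerate}
\end{lemma}

\begin{proof}
By compactness, $\sum_{k\le m_0}|\nabla^kG|\ge c$ on $\T^d$ for some $m_0$. By Taylor's formula, $y\mapsto G(x+ry)$ is the sum of a polynomial of degree at most $m_0$ and norm at least $cr^{m_0}$, and a remainder that is $O(r^{m_0+1})$ in every $C^k(\overline Q)$. For $r$ bounded away from zero, $G_D$ is bounded below, since $G$ vanishes on no open set. This proves (i).

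It also shows that the functions $G(x+r\,\cdot)/G_D$, where $D=x+r\overline Q$, form a precompact family in every $C^k(\overline Q)$. This gives (ii).

Every limit point of this family is a member of it or a non-zero polynomial. In either case its zeros have finite order. Each zero is therefore a regular zero of some partial derivative of a component, and the zero set is null. If (iii) failed, a uniformly convergent sequence in the family would have a limit whose zero set has measure at least $\eps$, a contradiction.
\end{proof}

Apply (ii) to $G=\nabla\phi$. For any $\bar\phi\in\R$, the function $F=\phi(x+r\,\cdot)-\bar\phi$ satisfies $\|F\|_{C^2}\le C\|F\|_{C^1}$ on $\overline Q$. The interpolation inequality $\|F\|_{C^1}\le\delta\|F\|_{C^2}+C_\delta\|F\|_2$ then gives
\begin{equation}\label{eq:reverse}
\sup_D\big(|\phi-\bar\phi|+r|\nabla\phi|\big)\le C|D|^{-1/2}\|\phi-\bar\phi\|_{L^2(D)},
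\end{equation}
with $C$ independent of $\bar\phi$ and $D$.

\begin{proof}[Proof of Lemma \ref{lem:pack}]
By Lemma \ref{lem:finite}(iii), there is $\tau>0$ such that
\[
|\nabla U|\ge\tau\sup_D|\nabla U|\qquad\text{and}\qquad|\phi|\ge\tau\sup_D|\phi|
\]
on a subset of $D$ of volume at least $(1-\eps/2)|D|$. Divide $D$ into $L_1^d$ equal blocks. Keep the blocks that meet this subset, and choose a point $x_*$ of the subset in each.

In such a block put $\omega=|\nabla U(x_*)|$. Consider a grid of mesh $h=1/(L_1^2N)$ whose first axis points along $\nabla U(x_*)$. Its open cubes contained in the block, with slope $\omega$, are our cells. They cover a fraction at least $1-C/L_1$ of the block.

Take $s=\phi/\phi(x_*)$ and $\gamma=h\phi(x_*)/\omega$. By Lemma \ref{lem:finite}(ii), $\nabla U/\omega$ and $s$ vary by at most $C/(\tau L_1)$ on the block. Their derivatives of order $1\le k\le6$ in the rescaled variable are at most $C(hN)^k/\tau$. Since $\phi=-\frac12\Delta U$, also $|\gamma|\le ChN/\tau$. So the cells are $C/(\tau L_1)$-affine for $U$. Choose $L_1$ large and $L=L_1^2$.
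\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:sample}]
Denote the left-hand side by $\mathcal S(Z)$. We use Bernstein's inequality \cite{Zygmund}: a trigonometric polynomial $F$ of degree at most $N$ in each variable satisfies $\|\partial_iF\|_q\le2\pi N\|F\|_q$ for $1\le q\le\infty$. We also use the rescaled embedding $W^{d,1}\hookrightarrow L^\infty$,
\[
|D|\sup_D|F|\le C\sum_{k\le d}N^{-k}\|\nabla^kF\|_{L^1(D)},\qquad D\in\cD_N .
\]
Together they give $\mathcal S(Z')\le C\|Z'\|_1$ for $Z'=(\Pi_N\nabla U)\otimes\eta$, which has degree at most $2N$.

Since $U$ is smooth, $\|Z-Z'\|_1\le\mathcal S(Z-Z')\le C_kN^{-k}\|\eta\|_\infty$ for every $k$. Hence
\[
\mathcal S(Z)\le C\,\cI(\eta)+C_kN^{-k}\|\eta\|_\infty .
\]
By Bernstein's inequality, $|\eta|\ge\frac12\|\eta\|_\infty$ on some cube of side $c/N$. Parts (i) and (iii) of Lemma \ref{lem:finite}, applied to $\nabla U$ on that cube, give $\cI(\eta)\ge cN^{-d-m_0}\|\eta\|_\infty$. Taking $k=d+m_0$ completes the proof.
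\end{proof}

\end{document}
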